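# The cost of keeping elimination trees narrow under local changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure search for Bayesian networks adds, removes and reverses one arc at a time. Benjumeda, Bielza and Larrañaga control the inference complexity of the candidates by updating a valid elimination tree after each change. We determine how much of this tree must be rewritten to keep it narrow. Fix $k\ge2$, and suppose that all the networks have $n$ variables and treewidth at most $k$. If the width must stay at most $w$, the optimal number of clusters altered per change is $\Theta(n)$ for $k\le w\le 2k-1$ and $\Theta(\sqrt n)$ for $2k\le w\le 3k-2$. For $w\ge 3k-1$ it is $O(n^\varepsilon)$ amortized, for every $\varepsilon>0$. The lower bounds allow randomization, amortization and unlimited computation. The middle bound is attained by a deterministic algorithm that keeps width $2k$ in $O(\sqrt n)$ worst-case time per change, with constants depending on $k$. To our knowledge, the best published width for general $k$ and sublinear update time is $6k+5$. We also show that an arbitrary tree decomposition of width at most $3k-5$ can be forced to change $\Omega(\sqrt n)$ bags per update. This confirms Korhonen's prediction that a ratio below 3 cannot be maintained explicitly in logarithmic time.

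*Keywords:* Bayesian networks; Elimination trees; Incremental compilation; Dynamic treewidth; Lower bounds

## 1. Introduction

A Bayesian network (BN) factorizes a probability distribution along a directed acyclic graph. Queries can be answered by summing out the variables in some elimination order (EO). Each step works on a set of variables called a cluster, and the running time is exponential in the size of the largest cluster. This size minus one is the width of the EO. The least possible width is the treewidth of the network.

A learner that must return a tractable network therefore needs a narrow EO for every structure that it accepts. Benjumeda, Bielza and Larrañaga [1] showed that the EOs with the same clusters are represented by a single *valid elimination tree* (ET). They update this tree after an arc addition, removal or reversal, and then reduce its width by swapping nodes with their parents. For $n$ variables, the process takes $O(n^2\cdot\text{width})$ time. It always returns a valid ET, but no bound on its width in terms of the treewidth is given.

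This raises the question of how far incremental compilation can be improved when such a bound is required. We answer it in terms of the number of clusters that change. Table 1 gives the result. Below twice the treewidth bound, no incremental method saves more than a constant factor over rewriting every cluster. At width exactly $2k$ the cost falls to $\Theta(\sqrt n)$, and it stays there until width $3k-1$.

**Table 1.** Clusters altered per local change, for networks of treewidth at most a fixed $k\ge2$.

| Allowed width | Optimal cost | Proved in |
|---|---|---|
| $k\le w\le 2k-1$ | $\Theta(n)$ | Theorem 1 |
| $2k\le w\le 3k-2$ | $\Theta(\sqrt n)$ | Theorems 1 and 3 |
| $w\ge 3k-1$ | $O(n^\varepsilon)$ amortized, for every $\varepsilon>0$ | Theorem 4 |

The results also apply to undirected graphs under edge insertions and deletions. The published data structures for that problem keep width $6k+5$ [2] or $9k+8$ [3]. Theorem 3 is slower than these, but keeps width $2k$ in sublinear worst-case time. Theorem 2 extends the lower bounds to arbitrary junction trees, with both thresholds lowered by three.

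Section 2 fixes the model and reviews earlier work. Section 3 presents the lower bounds, and Section 4 the algorithms. Section 5 concludes. The longer proofs are in the appendices.

## 2. Background

### 2.1. Treewidth and elimination orders

Let $G$ be the moral graph of a BN over a set $V$ of $n$ variables. For $A\subseteq V$, let $N(A)$ be the set of variables outside $A$ with a neighbor in $A$. Put $N[A]=A\cup N(A)$ and $\nu(A)=|N(A)|$. Two sets are *apart* if they are disjoint and no edge joins them.

A *junction tree* (JT), or tree decomposition, is a tree whose nodes carry subsets of $V$ called *bags*. Each edge of $G$ must lie in a bag, and the bags containing any one variable must form a nonempty subtree. The width is the largest bag size minus one. The *separator* of a tree edge is the intersection of its two bags.

**Definition 1.** (Regions and clusters) Given an EO, the *region* $D(v)$ is the component containing $v$ of the subgraph induced by $v$ and the variables eliminated before it. The *cluster* of $v$ is $\mathbf{Cls}(v)=\{v\}\cup N(D(v))$.

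These are the clusters produced by variable elimination [4]. We use the following standard facts.

- In the valid ET of [1], the inner nodes of the subtree at $v$ are the variables of $D(v)$. The parent of $v$ is the first variable of $N(D(v))$, or the root $*$ if there is none. The parent of a factor leaf is the first variable of its domain. From now on, "node" and "child" in an ET refer to inner nodes.
- Any two regions are nested or apart. The region $D(v)$ is the component of $G-(\mathbf{Cls}(v)\setminus\{v\})$ that contains $v$.
- In a rooted JT, call the highest node containing $v$ its *top*. An EO is *bottom-up* if $u$ precedes $v$ whenever the top of $u$ is a proper descendant of the top of $v$. In such an EO, $\mathbf{Cls}(v)$ lies in the bag at the top of $v$.

We also use two algorithmic results, for fixed $t$. First, in linear time one can find a JT of width at most $t$ or decide that none exists [5]. Second, given such a JT and a fixed monadic second-order formula, in linear time one can find vertex sets that satisfy the formula or decide that none exist [6,7].

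### 2.2. The cost of compiling changes

A *local change* is an arc addition, removal or reversal. Throughout, $k\ge2$ and $w\ge k$ are fixed, and asymptotic notation hides factors that depend on them.

**Definition 2.** (Compilation method) A *$(k,w)$-method* receives a BN and then local changes, one at a time. Every network in the sequence has treewidth at most $k$. After each change, the method must hold a valid ET of width at most $w$. The *cost* of the change is the number of variables whose cluster is altered.

We say that a method can be *forced to pay* $\Omega(g(n))$ if, on some random sequence of changes chosen independently of the method, the first $t$ changes have expected total cost $\Omega(t\,g(n))$ for all large $t$. The method may be randomized and may compute for as long as it likes.

### 2.3. Previous work on incremental compilation

Draper [8] and Flores, Gámez and Olesen [9] update JTs after structural changes by rebuilding the affected parts. These parts can comprise the whole network.

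Korhonen, Majewski, Nadara, Pilipczuk and Sokołowski [2] maintain a JT of width $6k+5$ in $n^{o(1)}$ amortized time. Korhonen [3] obtains width $9k+8$ in $O(\log n)$ amortized time. In the conclusions of [3], he predicts that a ratio below 3 cannot be maintained explicitly in logarithmic amortized time, because the decomposition would change too much, and he announces a plan to write down an argument. We know of no published proof.

The closest static result is due to Bodlaender and Hagerup [10]. For graphs of treewidth $k$, the least diameter of a JT of constant width $w$ is, in the worst case, $\Theta(n)$ for $w\le2k-1$, $\Theta(\sqrt n)$ for $2k\le w\le3k-2$, and $\Theta(\log n)$ otherwise. The thresholds in Table 1 are thus theirs, and Proposition 1 is an ET version of their lower bound. Their theorem concerns a single graph. Our upper bounds must also cope with changes after which the optimal decomposition is entirely different.

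Several ideas in Section 4 have earlier sources. Division into parts of size $\sqrt n$ goes back to Frederickson [11]. Our solid sets are a vertex variant of titanic sets [12,13]. They are related to the unsplittable sets of Korhonen's static 2-approximation [14] and to the well-linked sets of [3], where sets are also split until their boundaries stop shrinking. Restricting a decomposition to a linked subset without increasing its width follows [2,15]. The main new ingredient is Lemma 1.

## 3. Lower bounds

To *link* two variables $x$ and $y$, we add arcs from both to a spare isolated variable. This puts the edge $xy$ into the moral graph, together with a triangle on it. The triangle cannot raise the treewidth above $k$, since $k\ge2$. To *unlink* them, we remove both arcs.

**Definition 3.** (Band) The *band* $L(m,h)$ has vertices $1,\dots,m$, two of which are adjacent if they differ by at most $h$. A set is *interior* if it avoids the first $h$ and the last $h$ vertices.

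The band has treewidth at most $h$. It is the moral graph of the BN in which each variable has its $h$ predecessors, as far as they exist, as parents.

### 3.1. Valid elimination trees

The *depth* of a variable is the number of regions that contain it.

**Proposition 1.** *Consider a valid ET of $L(m,h)$ of width at most $w$.*

*(a) If $w\le2h-1$, at most $2d$ variables have depth at most $d$.*

*(b) If $w\le3h-2$, every node with an interior region has at most one child, and at most $d^2$ variables have depth at most $d$.*

**Proof.** Regions of equal depth are apart, and the two ends of the band are cliques. So at most two regions of each depth are not interior. An interior region has at least $2h$ neighbors: the $h$ vertices before its minimum and the $h$ after its maximum. This proves (a).

If two connected sets are apart, one lies to the left of the other, with at least $h$ vertices between them. A node is adjacent to the region of each of its children, so it has at most two children. Suppose that it has two and that its region is interior. Its cluster then contains $h$ vertices before the first child region, $h$ between the two, and $h$ after the second. This is impossible if $w+1<3h$.

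Hence each depth has at most two more nodes than the previous one. There are at most $2j-1$ nodes of depth $j$, and summing gives (b). □

**Theorem 1.** *Every $(k,w)$-method can be forced to pay $\Omega(n)$ if $w\le2k-1$, and $\Omega(\sqrt n)$ if $w\le3k-2$.*

**Proof.** Take two disjoint copies of $L(m,k)$, where $m=\lfloor(n-1)/2\rfloor$. In each round, choose independent uniform variables $x$ and $y$, one from each copy. Link them and then unlink them. This takes four changes and keeps the treewidth at most $k$.

Compare the ETs before and after the link, with regions $D$ and $D'$. Suppose that $x\in D(u)$, that $y\in D(v)$, and that both $u$ and $v$ keep their clusters. The set $\mathbf{Cls}(u)\setminus\{u\}$ lies in the first copy and avoids $D(u)$. Therefore $D'(u)$ contains $x$ and the whole second copy. In particular, $v$ precedes $u$ in the new EO. By symmetry $u$ precedes $v$, a contradiction.

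The round thus costs at least the smaller of the depths of $x$ and $y$ before the link. That ET is independent of $x$ and $y$. By Proposition 1, with probability at least $1/4$ both depths are at least $m/4$ in the first case, and at least $\sqrt{m/2}$ in the second. □

### 3.2. Junction trees

The preceding proof uses the root of the ET. Two unrooted JTs can be joined by adding a constant number of bags, so they require a different construction.

**Theorem 2.** *Suppose that a method maintains an arbitrary JT of width at most $w$ for networks of treewidth at most $k$. Charge it only for the sets that become bags or cease to be bags. It can be forced to pay $\Omega(n)$ if $w\le2k-4$, and $\Omega(\sqrt n)$ if $w\le3k-5$.*

**Proof.** See Appendix A. □

Every bag that disappears was present initially or was created later. The same bounds therefore hold for bag creations, and for the amortized time of any data structure that writes its bags explicitly. Each local change in the proof amounts to at most two edge updates. For any $c<3$ and any constant $b$, we have $ck+b\le3k-5$ when $k$ is large. This proves the prediction in [3].

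### 3.3. Parent pointers

The algorithms of [1] assign a parent to every node. Storing all these parents explicitly is expensive at any constant width.

**Proposition 2.** *If a $(k,w)$-method is charged for the nodes whose parent is altered, it can be forced to pay $\Omega(n)$.*

**Proof.** Let $H$ be the complete $(w+1)$-ary tree in which each leaf has $w+1$ proper ancestors. Its vertices are variables without parents in the BN. For each edge $ab$ of $H$, add $d=\Theta(n)$ variables with parents $a$ and $b$. In each round, link a uniform leaf to all its ancestors in $H$, and then unlink them. The treewidth stays at most 2.

In an EO of width at most $w$, each variable has at most $w$ later neighbors. So every non-leaf vertex of $H$ has a child in $H$ that precedes it. Hence there is a root-to-leaf path on which each vertex precedes its parent in $H$. With constant probability, the round chooses the leaf of this path. After linking, that leaf cannot precede all its $w+1$ ancestors. The two ends of some edge $ab$ of $H$ therefore change their relative order.

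When $a$ precedes $b$, all but $w$ of the $d$ variables added for $ab$ precede $a$, and these have parent $a$ in the ET. The same holds with $a$ and $b$ exchanged. So at least $d-2w$ parents change. □

Our algorithm will store the clusters and compute a parent in constant time when it is requested.

## 4. Maintaining elimination trees

### 4.1. Pieces

We divide most of the variables into small sets that are eliminated first. The difficulty is that a set which is harmless in one network may force a large width after a distant change. The following conditions prevent this.

**Definition 4.** (Pieces) A set $P\subseteq V$ is:

- *thin* if it has an order such that, when $P$ is eliminated first in that order, its clusters have at most $2k+1$ variables;
- *uniform* if all the components of $G[P]$ have the same neighborhood;
- *fragile* if there are sets $R_1,\dots,R_{k+1}\subseteq P$, each with $\nu(R_i)<\nu(P)$, that cover all but at most $k+1$ variables of $P$;
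- *solid* if it is not fragile.

A *piece* is a nonempty set that is thin, uniform and solid.

These properties depend only on the edges that meet $P$. Every piece has $\nu(P)\le2k$, and every set with $\nu(P)=0$ is solid.

If two pieces $P$ and $P'$ are apart and have the same neighborhood, their union is a piece. Indeed, if sets $R_i$ showed that the union is fragile, the sets $R_i\cap P$ would show that $P$ is fragile, because $N(R_i\cap P)\subseteq N(R_i)$.

**Definition 5.** (Layers) An *$s$-layer* is a family of pairwise apart pieces, each with at most $s$ variables. Its *core* $X$ consists of the variables in no piece. Its *torso* is obtained from $G[X]$ by making $N(P)$ a clique for every piece $P$.

Uniformity has two consequences. First, the torso is exactly the graph left after the pieces have been eliminated. Second, if $N(W)\subseteq X$, then every piece adjacent to $X\cap W$ lies inside $W$. This is because each of its components has a neighbor in $W$ and avoids $N(W)$.

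The next three lemmas assume that $G$ has treewidth at most $k$. They are proved in Appendix B.

**Lemma 1.** *(a) The torso of every layer has treewidth at most $2k-1$.*

*(b) Let $W$ be a solid set with $N(W)$ contained in the core. If $N(W)$ is also made a clique in the torso, the treewidth is at most $3k-1$.*

**Lemma 2.** *For every $b$ there is a constant $f(k,b)$ with the following property. Every set $Q$ with $\nu(Q)\le b$ contains at most $f(k,b)$ pairwise apart pieces that cover all but at most $f(k,b)$ of its variables. The pieces and their orders can be found in $O(|Q|+1)$ time.*

**Lemma 3.** *There is a constant $C$, depending only on $k$, with the following property. Let $X$ be the core of an $s$-layer, and let $r\ge1$. Suppose that*
$$N(W)\subseteq X,\qquad \nu(W)\le2k,\qquad |W|\le rs,\qquad |X\cap W|>Cr.$$
*Then the layer can be modified inside $W$ to give an $s$-layer with a smaller core. Only $O(1)$ pieces are created, and only $O(1)$ variables enter or leave the core. The time is $O(|X|+q+s)$, where $q$ is the number of pieces.*

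We call the operation of Lemma 3 a *compression*.

To *expose* a set $F$ of constant size, we replace each piece $P$ that meets $F$ by the pieces that Lemma 2 gives for $P\setminus F$. Here $\nu(P\setminus F)\le2k+|F|$. Exposure puts $F$ into the core, creates $O(1)$ pieces and adds $O(1)$ variables to the core.

### 4.2. Compiling changes

**Theorem 3.** *For every fixed $k\ge2$ there is a deterministic $(k,2k)$-method with $O(n)$ initialization time and $O(\sqrt n)$ worst-case time per local change. It stores all clusters explicitly and returns the parent of any ET node or factor leaf in constant time. It also maintains an explicit JT of width at most $2k$.*

Let $r=\lceil\sqrt n\rceil$, and call a piece *small* if it has at most $r/2$ variables. The method keeps an $r$-layer with two invariants: $|X|\le Cr$, and no two small pieces have the same neighborhood. Its EO lists the pieces, each in its own order, and then the core.

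**Algorithm 1.** Compilation of a local change.

1. Update the moral graph. Let $F$ be the set of endpoints of the edges inserted or deleted.
2. Expose $F$.
3. While $|X|>Cr$, apply a compression with $W=V$ and $s=r$.
4. While two small pieces have the same neighborhood, unite them.
5. Compute an EO of the torso of width at most $2k-1$. Compute the clusters of the core and of the new pieces.

**Proof of Theorem 3.** *Correctness.* The set $F$ lies in the families of the two ends of the changed arc. Families are cliques of the moral graph, so $|F|=O(1)$.

A piece that avoids $F$ has the same incident edges as before, and so remains a piece. After step 2, every changed edge has both ends in the core. We therefore have a layer of the new graph. Steps 3 and 4 restore the invariants, and step 5 is possible by Lemma 1(a). The pieces are thin, so the whole EO has width at most $2k$.

*Time.* There are at most $2n/r$ pieces that are not small. The neighborhoods of the small pieces are distinct cliques of the torso. Since the torso has bounded treewidth, it has $O(|X|+1)$ cliques. So there are $O(r)$ pieces, each stored with its size and neighborhood.

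Step 1 takes $O(\log n)$ time if we keep a search tree of moral edges, recording the number of families that contain each. Step 2 takes $O(r)$ time and adds $O(1)$ core variables. Hence step 3 makes $O(1)$ compressions, each in $O(r)$ time. Only $O(1)$ pieces have been created, so step 4 makes $O(1)$ unions, each in $O(r)$ time. Step 5 takes $O(r)$ time by [5].

*Initialization.* Apply Lemma 5 of Appendix B to $G$, with $t=k$, $S=\emptyset$ and $p=r$. Then apply Lemma 2 to each part. This gives $O(r)$ pieces and core variables, and we enlarge $C$ if necessary. Finally run steps 4 and 5. The total time is $O(n)$.

*Representation.* Each variable stores its piece, if any, and its rank in that piece or in the core. A cluster or factor domain meets at most one piece. Its variables can thus be compared in constant time, which gives the parents.

For the JT, use the clusters as bags. Inside each piece and inside the core, join each cluster to that of its parent. Join the topmost clusters of a piece $P$ to an extra bag $N(P)$, and attach this bag to the cluster of the first variable of $N(P)$. An empty bag joins the remaining roots. Only $O(r)$ bags and tree edges need rewriting per change. □

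A learner may propose a change that violates the treewidth bound. Algorithm 1 can then fail only in a call to [5], made on a subgraph of $G$ with bound $k$ or on a subgraph of the torso with bound at least $2k-1$. By Lemma 1, either failure proves that the new network has treewidth above $k$, and the change can be undone within the same time bound. Thus every accepted network has an ET of width at most $2k$, and no network of treewidth at most $k$ is rejected.

### 4.3. The second threshold

The next result shows that $3k-2$ cannot be increased in Theorem 1. It bounds the cost only, and makes no claim about running time.

**Theorem 4.** *For all fixed integers $k\ge2$ and $\ell\ge2$, there is a $(k,3k-1)$-method whose total cost over $t$ changes is $O((t+n)\,n^{1/\ell})$.*

**Proof.** Let $r=\lceil n^{1/\ell}\rceil$. For $1\le i<\ell$, keep an $r^i$-layer $\mathcal P_i$ with core $X_i$. Put $\mathcal P_\ell=\{V\}$, $X_\ell=\emptyset$ and $X_0=V$. The invariants are
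$$X_0\supseteq X_1\supseteq\dots\supseteq X_\ell,\qquad |X_i\cap W|\le Cr\quad\text{for all }W\in\mathcal P_{i+1}.$$
Call the sets $X_i\cap W$ *blocks*. They partition $V$. We eliminate the blocks in increasing order of $i$.

*Width.* For $i=0$, a block is a piece and uses its thin order. For $i\ge1$, take the JT given by Lemma 1(b) for $\mathcal P_i$ and $W$. Root it at a bag containing $N(W)$, delete the variables outside $N[W]$, and order $X_i\cap W$ bottom-up.

In the torso of $\mathcal P_i$, all outside neighbors of this block lie in $N(W)\subseteq X_{i+1}$, and they are eliminated later. So each cluster of the block lies in a bag, and the width is at most $3k-1$. Moreover, these clusters depend only on $W$, the edges meeting $W$, the block and its order. We choose a new order only when $W$ is a new piece or its block has changed. The block $X_{\ell-1}$ is reordered after every local change.

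*Updates.* After a local change, visit the layers from the highest to the lowest. In each, expose the endpoints of the changed edges and the variables that have just entered the next higher core.

Then, while some block $X_i\cap W$ is too large, compress $\mathcal P_i$ inside $W$. Pass its new core variables down through the lower layers by exposure. The cores remain nested, because $W$ avoids $X_{i+1}$. The same loop initializes the structure from empty layers.

*Cost.* Each exposure or compression, together with its effects on lower layers, creates $O(1)$ pieces and moves $O(1)$ variables into or out of each core. A compression in layer $i$ decreases $|X_i|$ and leaves the higher cores unchanged. If $c_i$ counts these compressions, then
$$c_i\le n+O\Big(t+\sum_{j>i}c_j\Big).$$
Downward induction gives $c_i=O(t+n)$, and in particular the loop terminates. Altogether $O(t+n)$ blocks are reordered. Reordering takes place after the invariants have been restored, so each of these blocks has $O(r)$ variables. □

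## 5. Conclusions and future research

For fixed $k\ge2$, we have determined the optimal number of cluster changes, up to a constant factor, at every width from $k$ to $3k-2$. Both thresholds are exact. The cost can also be achieved as a running time: by recomputation [5] below width $2k$, and by Algorithm 1 from width $2k$ onwards.

Our constants grow very quickly with $k$, whereas the procedure of [1] is polynomial in the width. We do not claim that Algorithm 1 is faster in practice. A version with single-exponential dependence on $k$ would be a first step in that direction.

Two further questions remain. Our lower bounds use arc removals, so they do not settle the cost of searches that only add arcs. For unrooted JTs, the exact thresholds are determined only up to an additive constant.

## Appendix A. Proof of Theorem 2

Put $h=k-1$ and $m=\lfloor(n-2)/5\rfloor$, and assume that $m>h$. Take the band $L(5m,h)$ and two spare variables. Divide the band into consecutive intervals $I_1,\dots,I_5$ of length $m$. A round chooses independent uniform variables
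$$y\in I_1,\quad y'\in I_2,\quad x\in I_3,\quad z'\in I_4,\quad z\in I_5.$$
It links and unlinks $y'z'$. It then links $yx$ and $xz$, and finally unlinks both. This takes twelve changes.

The treewidth stays at most $h+1=k$. To see this, take the path of bags $\{i,\dots,i+h\}$, truncated at $5m$. For a link $ab$ with $a<b$, add $a$ to the bags with $a<i\le b$. No bag receives more than one extra variable.

Let $T_0$ be the JT at the start of the round. Let $T_1$ be the JT when $y'z'$ is linked, and $T_2$ the JT when both $yx$ and $xz$ are linked. For $j=1,2$, let $\delta_j^+$ count the sets that are bags of $T_j$ but not of $T_{j-1}$, and let $\delta_j^-$ count the converse. The round costs at least $\delta_1^++\delta_2^++\delta_2^-$.

Put $M_1=\{y',z'\}$ and $M_2=\{y,x,z\}$. The set $M_j$ is connected in the corresponding moral graph. So the bags of $T_j$ that meet $M_j$ form a subtree, which we call the *spine*. Let $U_j$ be the union of these bags.

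**Step 1: a large spine is expensive.** At most $wn$ pairs of variables share a bag of $T_{j-1}$, and $M_j$ is independent of $T_{j-1}$. Hence the expected number of variables that share a bag of $T_{j-1}$ with a member of $M_j$ is at most $3+2wn/m$. Every other variable of $U_j$ lies in a new bag. Thus
$$\mathbb E|U_j|\le(w+1)\,\mathbb E\delta_j^++O(1).\tag{A.1}$$

**Step 2: a variable off the spine forces a large bag.** Let $v\notin U_j$ be a band variable between the extreme members of $M_j$. Delete the spine from $T_j$, and let $K$ be the union of the bags in the component where $v$ occurs. The set $A=K\cap U_j$ lies in a single bag. Every neighbor of $K\setminus U_j$ is in $K$, so every path from $K$ to $U_j$ meets $A$.

Call $h$ consecutive band vertices a *window*. Inside an interval, each residue class modulo $h$ forms a path that meets every window. Consequently:

(∗) An interval that contains a window in $K$ and a window in $U_j$ contains at least $h$ variables of $A$.

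The windows immediately before and after $v$ are in $K$. The windows immediately before and after a member of $M_j$, where they exist, are in $U_j$. Also, $v$ differs from each member of $M_j$ by more than $h$.

**Step 3: the linear bound.** Suppose that $w\le2k-4=2h-2$. If some $v\in I_3$ were outside $U_1$, then (∗) applied to the open intervals $(y',v)$ and $(v,z')$ would give $|A|\ge2h>w+1$. So $|U_1|\ge m$, and (A.1) gives expected cost $\Omega(n)$.

**Step 4: a small spine creates long chains.** From now on, suppose that $w\le3k-5=3h-2$. Root $T_1$ in its spine. Take a bottom-up EO of the band in which the variables of $U_1$ come last. Regions and clusters below refer to this EO of the band. Each cluster lies in a bag of $T_1$.

Consider the components of the band minus $U_1$ that meet $I_3$. They and their neighborhoods lie strictly between $y'$ and $z'$, so they are interior. There are at most $|U_1|$ of them, since the successor of the maximum of each is in $U_1$. Each is a region, and its subtree is a path by Proposition 1(b).

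Let $d(x)$ count the band variables $v\notin U_1$ with $x\in D(v)$. On $I_3$, the value 0 is taken only on $U_1$, and each positive value is taken at most once per component. So every value is taken at most $|U_1|$ times. Since $x$ is independent of $T_1$ and $M_1$,
$$\mathbb E[d(x)\mid T_1,M_1]\ge\frac{m}{2|U_1|}-\frac12.\tag{A.2}$$

**Step 5: the second set of links destroys a chain.** Let $v$ be counted by $d(x)$, and suppose that $v\notin U_2$. We claim that no bag of $T_2$ contains $\mathbf{Cls}(v)$.

Otherwise, apply Step 2 to $v$ in $T_2$, and note that $\mathbf{Cls}(v)\subseteq K$. By symmetry, assume that $v<x$. Statement (∗) applies to $(y,v)$ and $(v,x)$. It also applies to $(x,z)$, because the window after $\max D(v)$ lies both in that interval and in $\mathbf{Cls}(v)$. Hence $|A|\ge3h>w+1$, a contradiction.

Each such $v$ therefore lies in a bag of $T_1$ that is absent from $T_2$. This gives
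$$d(x)\le|U_2|+(w+1)\,\delta_2^-.\tag{A.3}$$
Combining (A.1)–(A.3), we obtain
$$(w+1)\,\mathbb E[\delta_1^++\delta_2^++\delta_2^-]\ \ge\ \mathbb E\Big[|U_1|+\frac m{2|U_1|}\Big]-O(1)\ \ge\ \sqrt{2m}-O(1).$$
Every round thus has expected cost $\Omega(\sqrt n)$. □

## Appendix B. Proofs of Lemmas 1–3

For $t\ge2$, call a JT *$t$-normal* if it has at least one edge, its bags have at most $t+1$ variables, its separators have at most $t$, and its degrees are at most $t+1$.

Every nonempty graph of treewidth at most $t$ has a $t$-normal JT of linear size, computable in linear time. Start from a JT of width at most $t$ in which no bag contains an adjacent bag. Replace each bag $B$ by a star with center $B$ and leaves $B\setminus\{v\}$, for $v\in B$. Attach each old tree edge to leaves that contain its separator. Finally, replace each of these leaves by a tree of copies of maximum degree three.

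If a tree edge $e$ has separator $A$, the two components of the tree minus $e$ divide $V\setminus A$ into two sets that are apart. We call them the *sides* of $e$.

**Lemma 4.** *Let $P$ be solid, and let $T$ be a $k$-normal JT of $G$. Some edge of $T$, with separator $A$ and sides $V_1,V_2$, has the following property. For each $i\in\{1,2\}$, there are pairwise disjoint paths, one from each variable of $N(P)\cap V_i$, that end in $P\cap A$ and have all their internal vertices in $P\cap V_i$.*

**Proof.** Put $S=N(P)$. Call a side $V_i$ *light* if there is a set $R$ with $P\cap V_i\subseteq R\subseteq P$ and $\nu(R)<|S|$.

Suppose that every edge has a light side. Direct each edge away from such a side, and take a node with no outgoing edge. The variables outside its bag lie in at most $k+1$ light sides, so $P$ is fragile. Hence some edge has no light side. We show that this edge has the required property for $i=1$; the other case is symmetric.

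Apply Menger's theorem to the sets $S\cap V_1$ and $P\cap A$, in the subgraph induced by
$$(S\cap V_1)\cup(P\cap V_1)\cup(P\cap A).$$
If there are $|S\cap V_1|$ disjoint paths between them, stop each at its first vertex in $A$, and we are done.

Otherwise a set $Y$ with $|Y|<|S\cap V_1|$ separates them in this subgraph. Let $J$ be the set of vertices reachable there from $(S\cap V_1)\setminus Y$ without meeting $Y$. Then $J\subseteq V_1$, and every neighbor of $J$ in $P$ belongs to $Y$. The set $R=P\setminus(J\cup Y)$ therefore contains $P\cap V_2$ and satisfies
$$N(R)\subseteq Y\cup(S\setminus V_1).$$
So $\nu(R)<|S|$, and $V_2$ is light. This is a contradiction. □

**Proof of Lemma 1.** (a) Fix a $k$-normal JT of $G$. For each piece $P$, choose an edge $e(P)$ and paths as in Lemma 4. Subdivide every tree edge $e$ by two nodes $z_e$ and $z'_e$, whose bags both equal its separator. Call the resulting bags the *old* bags.

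For each core variable $u$, define a set $T_u$ of tree nodes. It contains all the nodes whose old bag contains $u$. In addition, consider each chosen path that starts at $u$, say for the piece $P$. Include in $T_u$ each node whose old bag meets this path, provided that the node is $z_{e(P)}$ or lies on the same side of $z_{e(P)}$ as the bags containing $u$.

The nodes added for one path form the intersection of two subtrees. This intersection contains $z_{e(P)}$ and all the nodes whose old bag contains $u$. Hence $T_u$ is a subtree.

Give each node $a$ the new bag $\{u\in X:a\in T_u\}$. Every edge of $G[X]$ is still covered. The new bag at $z_{e(P)}$ contains $N(P)$, because each variable of $N(P)$ is in the separator or starts a chosen path. We have therefore built a JT of the torso.

To bound a new bag, charge each of its variables $u$ to a variable of the old bag. Charge $u$ to itself if possible, and otherwise to a vertex of a path that caused its inclusion. A core variable is charged at most once. A variable of a piece $P$ lies on at most one chosen path from each side of $e(P)$. It is thus charged at most twice at $z_{e(P)}$, and at most once at any other node.

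The new bags therefore have at most $k+1$ variables at the original nodes, at most $2k$ at the nodes $z_e$, and at most $k$ at the nodes $z'_e$. This proves (a).

(b) Apply Lemma 4 to $W$ in the original JT, obtaining an edge $e$. The disjoint paths show that $S_i=N(W)\cap V_i$ has at most $k$ variables, for $i=1,2$. Add $S_i$ to all new bags on the corresponding side of $z'_e$, and add both sets at $z'_e$.

Each variable of $S_i$ already occurs on that side, so the result is a JT. The bag at $z'_e$ contains $N(W)$ and has at most $k+2k$ variables. Every other bag has at most $2k+k$. □

The next lemma is a standard division of a tree, with the bounds that we need.

**Lemma 5.** *Let $H$ have $m$ vertices and treewidth at most a fixed $t\ge2$. Let $S\subseteq V(H)$ and $p\ge1$. In linear time one can find a set $Z\supseteq S$ and a partition of $V(H)\setminus Z$ into pairwise apart parts, such that:*

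- *$|Z|$ and the number of parts are $O(|S|+m/p+1)$;*
- *each part has at most $p$ vertices and at most $2t$ neighbors;*
- *each part comes with an order in which, if it is eliminated first, its clusters have at most $2t+1$ vertices.*

**Proof.** Root a $t$-normal JT, and assign each vertex to its top. Mark the tops of the vertices of $S$. Then proceed upwards. Mark a node whenever more than $p$ vertices are assigned to it and to the unmarked descendants that it reaches through unmarked nodes. This adds at most $m/p$ marks. Finally, close the marked set under lowest common ancestors, which at most doubles its size.

Let $Z$ be the union of the marked bags. Each component of unmarked nodes gives a part, consisting of the vertices in its bags that are not in $Z$. The parts are pairwise apart and have at most $p$ vertices. Their number is as claimed, because the degrees are bounded.

At most two tree edges leave such a component. Let $A_1$ and $A_2$ be their separators, taken to be empty for missing edges. The neighborhood of the part lies in $A_1\cup A_2$. Add $A_1$ to every bag of the component, and root the component at a bag containing $A_2$. The root now contains the whole neighborhood, and every bag has at most $2t+1$ vertices. A bottom-up order of the part has the required clusters. □

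We will use two standard inequalities:
$$\nu(A\cap B)+\nu(A\cup B)\le\nu(A)+\nu(B),\tag{B.1}$$
$$\nu(A\setminus N[B])+\nu(B\setminus N[A])\le\nu(A)+\nu(B).\tag{B.2}$$
In each, a vertex counted on the left belongs to $N(A)\cup N(B)$, and a vertex counted twice belongs to $N(A)\cap N(B)$.

**Lemma 6.** *Let $P$ be thin and fragile, with $\nu(P)\le2k$. Then $P$ has at most $k+1$ pairwise apart thin subsets, each with fewer neighbors than $P$, that cover all but $O(1)$ of its variables.*

**Proof.** Start with sets $R_1,\dots,R_{k+1}$ that show $P$ to be fragile, and apply the following steps.

1. For each pair $i<j$ in turn, replace $R_i$ by $R_i\setminus N[R_j]$ or replace $R_j$ by $R_j\setminus N[R_i]$. Choose a replacement that does not increase $\nu$. One exists by (B.2).
2. If there are $i$ and $R$ with $R_i\subseteq R\subseteq P$ and $\nu(R)<\nu(R_i)$, replace $R_i$ by $R$ and return to step 1. Otherwise stop.

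Each return decreases $\sum_i\nu(R_i)$, so there are at most $2k(k+1)$ returns. Each replacement in step 1 removes at most $2k$ variables from the union of the sets. The final sets are thus pairwise apart and cover all but $O(1)$ variables of $P$.

Order $R_i$ by restricting a thin order of $P$. Let $v\in R_i$ have region $D$ in the order of $P$. Its new region is a component of $G[D\cap R_i]$, so it has at most $\nu(D\cap R_i)$ neighbors. The stopping condition gives $\nu(D\cup R_i)\ge\nu(R_i)$. By (B.1), $\nu(D\cap R_i)\le\nu(D)\le2k$. Hence $R_i$ is thin. □

**Proof of Lemma 2.** Assume that $Q$ is nonempty. Let $H$ be the graph on $N[Q]$ formed by the edges that meet $Q$. It has size $O(|Q|)$ and can be read from the adjacency lists of $Q$. Apply Lemma 5 with $t=k$, $S=N(Q)$ and $p=|N[Q]|$. This gives $O(1)$ pairwise apart thin sets with $\nu\le2k$, covering all but $O(1)$ variables of $Q$.

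Process these sets recursively, discarding empty ones. If a set is not uniform, group its components by neighborhood. This gives at most $2^{2k}$ uniform thin sets and does not increase $\nu$. If a uniform set is fragile, apply Lemma 6, which decreases $\nu$. Otherwise the set is a piece. The recursion has bounded depth and branching, and each call leaves $O(1)$ variables uncovered.

All the sizes that we compare are bounded by constants. The search for witnesses of fragility and the search in step 2 of Lemma 6 are therefore expressed by finitely many monadic second-order formulas on $H$, with the current sets given as labels. Each search takes linear time by [5–7], and there are $O(1)$ searches. □

**Proof of Lemma 3.** Put $f=f(k,6k)$ and $m=|X\cap W|$. Let $H$ be the subgraph of the torso induced by $X\cap W$. By Lemma 1, we can apply Lemma 5 to $H$ with $t=2k$ and $S=\emptyset$. For $m\ge p$, both $|Z|$ and the number of parts are at most $cm/p$, where the integer $c$ depends only on $k$. Choose $p=2c(f+1)$ and $C=2p$.

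The set $Z$ and the parts with at most $f$ variables together contain at most $m/2$ variables. So at least $m/(2p)>r$ parts have more than $f$ variables. For each such part $Y$, let $Q(Y)$ be the union of $Y$ and all the pieces adjacent to $Y$.

By uniformity, $Q(Y)\subseteq W$. The neighborhood of a piece is a clique of the torso, so no piece is adjacent to two parts. The sets $Q(Y)$ are therefore disjoint. For the same reason,
$$N(Q(Y))\subseteq N_H(Y)\cup N(W)\subseteq X,$$
and hence $\nu(Q(Y))\le4k+2k$.

Since $|W|\le rs$, some $Q(Y)$ has at most $s$ variables. Replace the pieces inside it by those that Lemma 2 gives for $Q(Y)$. The result is an $s$-layer. The set $Q(Y)$ previously contained between $f+1$ and $p$ core variables, and now contains at most $f$.

Building $H$ and computing the sizes $|Q(Y)|$ takes $O(|X|+q)$ time, using the stored sizes and neighborhoods of the pieces. The final call to Lemma 2 takes $O(s)$ time. □
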